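# Optimal rates for learning operators on labelled conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mekkaoui, Pham and Warin showed that branch–trunk networks reading $J$ cylindrical features of a measure with prescribed first marginal are universal in $L^2(\rho)$, for every training measure $\rho$. Their theorem gives no bound on $J$. We prove a quantitative version: up to an explicit error, $O(N\log(nN))$ features do at least as well as $N$ independent particles with exact labels and with states quantized on $n$ points.

We then determine the exact worst-case rate for operators whose flat derivative is $\alpha$-Hölder in the measure and Lipschitz in the state $x\in\mathbb R^d$, with no regularity in the label. Accuracy $\epsilon$ requires of order $d\,\epsilon^{-2}$ features if $\alpha>1/2$, and of order $d\,\epsilon^{-1/\alpha}\log(1/\epsilon)$ features if $\alpha\le1/2$. The constants depend only on $\alpha$. Uniform approximation of the same operators needs exponentially many features in $d$. We also give polynomial bounds on the total size of concatenated ReLU networks, and an application to non exchangeable mean field systems.

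## 1 Introduction

**Motivation.** In mean field control with heterogeneous agents, each agent has a label $u\in I=[0,1]$ and a state $x\in\mathbb R^d$. The labels follow the uniform law $\lambda$, so a population is an element of
$$\mathcal M_\lambda=\{\mu\in\mathcal P_2(E):\ \mathrm{pr}_1\sharp\mu=\lambda\},\qquad E=I\times\mathbb R^d .$$
Value functions and feedback controls are maps $V(z,\mu)$, where $z=(u,x)\in E$. To compute them, one must summarize $\mu$ by finitely many numbers. We ask how many are needed.

**Cylindrical neural operators.** The DeepONetCyl architecture of [16] is
$$\mathcal N(\mu)(z)=\sum_{k=1}^r\mathcal T_k(z)\,\mathcal B_k(\Phi_J(\mu)),\qquad \Phi_J(\mu)=(\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_J,\mu\rangle),\tag{1.1}$$
with continuous features $\varphi_j$, trunk nets $\mathcal T_k$ and branch nets $\mathcal B_k$. For a probability measure $\rho$ on $\mathcal M_\lambda$, set
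$$\mathcal E_J(V,\rho)=\inf_{\mathcal N}\Big(\iint|V(z,\mu)-\mathcal N(\mu)(z)|^2\,\mu(dz)\,\rho(d\mu)\Big)^{1/2},$$
where the infimum runs over the operators (1.1) with $J$ features. The main theorem of [16] states that $\mathcal E_J(V,\rho)\to0$ for continuous square integrable $V$.

**Our main contributions.**

1. We bound $\mathcal E_J(V,\rho)$ by the error of any particle approximation, for every Borel square integrable $V$ and every $\rho$ (Theorem 2.1). The number of features is logarithmic in the size of the state grid. Because the first marginal is prescribed, labels need no grid.
2. We find the exact worst-case order of $\mathcal E_J$, jointly in $J$ and $d$, for operators with a Hölder flat derivative (Theorem 2.3). A logarithm is present precisely when $\alpha\le1/2$.
3. We show that these rates cannot be reached through uniform approximation, even for linear operators (Proposition 2.4).
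4. For the concatenated architecture of [16, Remark 2.2], we bound the total number of weights polynomially (Theorem 2.5).

**Related work.** The exchangeable predecessor of the theorem of [16] is due to Pham and Warin [18]. Recent qualitative extensions include [1, 20]. The closest quantitative result we know is that of Lyu, Yu and Schaeffer [14, Theorem 2.4]. It uses of order $\epsilon^{-d}$ features to approximate $\mathcal W_1$-Lipschitz maps uniformly over measures on a cube; see also [3]. Their class is not comparable with ours, but both contain the bounded Lipschitz pairwise interactions. For these we obtain $O(d\epsilon^{-2})$ features in the training norm. Dimension-free rates are known when samples of the input are directly available [13]. Polynomial network sizes are known for McKean–Vlasov expectations viewed as functions of an initial point [17].

Several of our tools come from other fields.

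- Sampling from a linear sketch is an idea from streaming algorithms. Lemma 2.8 is a version of the sampler of Jayaram and Woodruff [11] (see also [19]). Section 4 adapts the precision sampling of Andoni, Krauthgamer and Onak [2].
- The upper bounds use multilevel Monte Carlo [8, 9], a martingale expansion of functions of empirical measures as in [12], and the classical one-step correction of plug-in estimators.
- The geometric superposition in the lower bounds is due to Do Ba, Indyk, Price and Woodruff [6]. The entropy estimate we use with it is a form of the projection entropy bound for self-similar measures [7].

To our knowledge, the resulting approximation theorems are new.

**Outline of the paper.** Section 2 states the results and proves the upper bounds on $\mathcal E_J$. Section 3 proves the lower bounds. Section 4 treats network size, and Section 5 contains the application.

**Notations.**

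- $C,c>0$ denote absolute constants, and subscripts indicate any dependence. We write $[n]=\{1,\dots,n\}$ and $\mu(du,dx)=\lambda(du)\mu^u(dx)$.
- $\|\cdot\|_1$ is the total variation norm, and $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
- Given $\rho$, let $\mu\sim\rho$, and let $Z,Z_1,Z_2,\dots$ be i.i.d. with law $\mu$ conditionally on $\mu$. The corresponding $L^2$ norm is $\|\cdot\|_\rho$. When $(z,\mu)$ is fixed, $\|\cdot\|_2$ is the $L^2$ norm in the remaining randomness.
- A map $Q$ on $\mathbb R^d$ acts on $E$ by $Q(u,x)=(u,Qx)$.
- The activation is ReLU, or is continuous, bounded and nonconstant. Bounded networks are then dense in $L^p(\pi)$ for every finite Borel measure $\pi$ on a Euclidean space and every $1\le p<\infty$ [10, Theorem 1]. For ReLU, apply that result to $t_+-(t-1)_+$.

## 2 Quantitative operator learning of conditional mean field functionals

### 2.1 Neural network approximation

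**Theorem 2.1.** *Let $\rho$ be a probability measure on $\mathcal M_\lambda$, and let $V:E\times\mathcal M_\lambda\to\mathbb R^q$ be Borel with $\|V(Z,\mu)\|_\rho<\infty$.*

*(i) $\mathcal E_J(V,\rho)\to0$ as $J\to\infty$.*

*(ii) Let $Q:\mathbb R^d\to\mathbb R^d$ be Borel with at most $n$ values, where $n\ge2$. Let $F:E^{N+1}\to\mathbb R^q$ be bounded and Borel, and let $0<\delta\le1/2$. If $J\ge C(N+\log\frac1\delta)\log\frac{nN}\delta$, then*
$$\mathcal E_J(V,\rho)\le\|V(Z,\mu)-F(Z,QZ_1,\dots,QZ_N)\|_\rho+2\sqrt\delta\,\|F\|_\infty .$$

Part (i) is the theorem of [16] without the continuity assumption. The substance lies in (ii).

To state rates, let $\mathbb B$ be the set of Borel maps $f:E\to[-1,1]$ such that $|f(u,x)-f(u,x')|\le|x-x'|$ for all $u,x,x'$.

**Definition 2.2.** For $0<\alpha\le1$, the class $\mathcal V_\alpha$ consists of the Borel maps $V:E\times\mathcal P(E)\to[-1,1]$ with a jointly Borel flat derivative $V'$,
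$$V(z,\nu)-V(z,\mu)=\int_0^1\langle V'(z,\mu+s(\nu-\mu)),\nu-\mu\rangle\,ds,$$
such that for all $z\in E$ and $\mu,\nu\in\mathcal P(E)$,
$$V'(z,\mu)\in\mathbb B,\qquad\|V'(z,\mu)-V'(z,\nu)\|_\infty\le\|\mu-\nu\|_1^\alpha.\tag{2.1}$$
The class $\mathcal R$ consists of the probability measures $\rho$ on $\mathcal M_\lambda$ with $\iint|x|^2\,d\mu\,\rho(d\mu)\le1$.

For example, up to a constant factor, $\mathcal V_1$ contains
$$V(u,x,\mu)=h\Big(u,x,\int G(u,v)k(x,y)\,\mu(dv,dy)\Big).$$
Here $G$ is any bounded Borel graphon, $k$ is bounded and Lipschitz, and $h$ is bounded with two bounded derivatives in its last argument.

**Theorem 2.3.** *Let $0<\alpha\le1$, $d\ge1$ and $J\ge2d$. Then*
$$\sup_{V\in\mathcal V_\alpha,\ \rho\in\mathcal R}\mathcal E_J(V,\rho)\ \asymp\ \begin{cases}\Big(\dfrac dJ\log\dfrac Jd\Big)^{\alpha},&0<\alpha\le\frac12,\\[3mm] \Big(\dfrac dJ\Big)^{1/2},&\frac12<\alpha\le1,\end{cases}$$
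*with constants depending only on $\alpha$.*

*The lower bounds hold with $V$ continuous on $E\times\mathcal M_\lambda$ and with all states in the unit ball. They remain true if (1.1) is replaced by an arbitrary Borel function $\Psi(z,\Phi_J(\mu))$.*

The upper bound holds for every $\rho\in\mathcal R$. Nevertheless, the average over $\rho$ cannot be replaced by a supremum over $\mu$.

**Proposition 2.4.** *For all $J,d\ge1$ there is $V\in\bigcap_\alpha\mathcal V_\alpha$, linear in $\mu$, $1$-Lipschitz in $x$ and continuous on $E\times\mathcal M_\lambda$, such that for all continuous $\varphi_1,\dots,\varphi_J$ and all Borel $\Psi$,*
$$\sup_\mu\|V(\cdot,\mu)-\Psi(\cdot,\Phi_J(\mu))\|_{L^2(\mu)}\ge\tfrac1{46}(64J)^{-1/d}.$$
*The supremum runs over the $\mu\in\mathcal M_\lambda$ with states in the unit ball.*

The last result counts all parameters. The *size* of a ReLU network is its number of nonzero weights, skip connections being allowed. Let $R_k:\mathbb R^{d+1}\to\mathbb R^{d+1}$ clip each coordinate to $[-2^k,2^k-2^{-k}]$ and round it down to a multiple of $2^{-k}$.

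**Theorem 2.5.** *Let $\rho,V$ be as in Theorem 2.1 with $q=1$. Let $F:\mathbb R^{(d+1)(N+1)}\to[-1,1]$ be a ReLU network of size $S$, let $k\ge1$, and let $0<\delta\le1/2$. There are ReLU networks $\varphi_1,\dots,\varphi_J,\Psi$ of total size at most $CS+(Ndk/\delta)^C$ such that*
$$\|V(Z,\mu)-\Psi(Z,\Phi_J(\mu))\|_\rho\le\|V(Z,\mu)-F(Z,R_kZ_1,\dots,R_kZ_N)\|_\rho+\delta .$$

For instance, let $V(z,\mu)=\langle\mathsf K(z,\cdot),\mu\rangle$, where $\mathsf K$ is an $L$-Lipschitz ReLU network of size $S_0$ with values in $[-1,1]$. Take $F=\frac1N\sum_i\mathsf K(z,z_i)$, with $N$ of order $\epsilon^{-2}$ and $k$ of order $\log((L+2)d/\epsilon)$. For every $\rho\in\mathcal R$, accuracy $\epsilon$ is then reached with total size polynomial in $S_0$, $d$, $\log(L+2)$ and $1/\epsilon$.

**Remark 2.6.**

(a) Theorems 2.1 and 2.3 do not bound $r$ or the widths of the networks. Theorem 2.5 bounds the number of weights but not their magnitude. We make no claim about training.

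(b) Definition 2.2 asks for regularity on all of $\mathcal P(E)$. Regularity on $\mathcal M_\lambda$ alone gives no rate; see Remark 3.2.

(c) Step 3 of the proof in [16] chooses one compact set that supports $\mu$ with high $\rho$-probability. No such set exists when the conditional laws are Gaussian. The proof below does not use that step.

### 2.2 Proof of Theorem 2.1

**Step n°1: Limits of features.** Let $\mathcal L$ be the closure, for convergence in $\rho$-probability, of the vector space of maps $\mu\mapsto\langle\varphi,\mu\rangle$ with $\varphi$ a bounded network. Bounded networks are dense in $L^1(\int\mu\,\rho(d\mu))$. Hence $\mathcal L$ contains $\langle\varphi,\cdot\rangle$ for every bounded Borel $\varphi$.

**Lemma 2.7.** *If $\ell\in\mathcal L^J$ and $\Psi$ is Borel, then $\mathcal E_J(V,\rho)\le\|V(Z,\mu)-\Psi(Z,\ell(\mu))\|_\rho$.*

*Proof.* Let $\pi$ be the law of $(Z,\ell(\mu))$. We may assume that $\Psi\in L^2(\pi)$. Linear combinations of products $1_A(z)1_B(y)$ are dense in $L^2(\pi)$. Approximate each factor by a bounded network in $L^4$ of the corresponding marginal. This shows that $\Psi$ is an $L^2(\pi)$ limit of sums $\sum_k\mathcal T_k(z)\mathcal B_k(y)$ of bounded continuous networks. For a fixed sum, let $\Phi_J\to\ell$ in $\rho$-probability and use bounded convergence. ∎

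Take a sequence of bounded continuous functions $\varphi_j$ that separates probability measures. The maps $\langle\varphi_j,\cdot\rangle$ generate the Borel $\sigma$-field of the Polish space $\mathcal M_\lambda$. By martingale convergence, $\mathbb E[V(Z,\mu)\mid Z,\Phi_J(\mu)]\to V(Z,\mu)$ in $L^2$. Lemma 2.7 now gives (i).

**Step n°2: Queries at random labels.** Write $Z=(U,X)$. The pair $(\mu,U)$ has law $\rho\otimes\lambda$. A conditional law of $X$ given $(\mu,U)$ therefore provides a jointly Borel kernel $\mu^u$ that disintegrates $\rho$-almost every $\mu$. We consider only these $\mu$.

Fix a Borel set $B\subset\mathbb R^d$. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $u$,
$$\mu^u(B)=\lim_{k\to\infty}\tfrac k2\,\mu\big([u-\tfrac1k,u+\tfrac1k]\times B\big)\qquad\text{for $\rho$-a.e. }\mu .$$
Thus $\mu\mapsto\mu^u(B)$ belongs to $\mathcal L$ for almost every $u$.

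A *scheme with $J$ queries* is defined as follows. A random seed $\omega$, independent of $(Z,\mu)$, specifies labels $U_1,\dots,U_J$, each of law $\lambda$, with repetitions allowed. It also specifies functions $a_1,\dots,a_J$ in the span of a fixed finite family of indicators of Borel subsets of $\mathbb R^d$. The output $\widehat V$ is a Borel function of $\omega$, $z$ and the numbers $\langle a_j,\mu^{U_j}\rangle$.

For almost every $\omega$, all the queries belong to $\mathcal L$. Apply Lemma 2.7 for each such $\omega$, square and average. This gives
$$\mathcal E_J(V,\rho)^2\le\iint\|V(z,\mu)-\widehat V\|_2^2\,\mu(dz)\rho(d\mu).\tag{2.2}$$

**Step n°3: One sample from logarithmically many queries.** The symbol $\bot$ denotes failure.

**Lemma 2.8.** *Let $n\ge2$ and $0<\delta\le1/2$. There are $m\le C\log(n/\delta)$, a number $\kappa\in[c,1]$, and a random pair $(A,D)$, with $A\in\mathbb R^{m\times n}$ and $D:\mathbb R^m\to[n]\cup\{\bot\}$, such that for every probability vector $p$ on $[n]$,*
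$$d_{TV}\big(\mathrm{Law}(D(Ap)),\ \kappa p+(1-\kappa)\delta_\bot\big)\le\delta .$$

*Proof.* For each $j\in[n]$, take a unit rate Poisson process $\tau_{j1}<\tau_{j2}<\cdots$ and standard Gaussian vectors $g_j,g_j'\in\mathbb R^m$, all independent. Let the $j$th column of $A$ be
$$\tau_{j1}^{-1}g_j+\Big(\sum_{k\ge2}\tau_{jk}^{-2}\Big)^{1/2}g_j'.$$
Say that $j$ *passes* for $y\in\mathbb R^m$ if $g_j\cdot y\ge0.8\,|g_j||y|$. Let $D(y)$ be the smallest index that passes, or $\bot$ if there is none.

Fix $p$, and mark each point $\tau_{jk}/p_j$, for $p_j>0$, by $j$. By superposition, these points form a unit rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. The marks are i.i.d. with law $p$ and independent of $(\Gamma_i)$. Let $j^*$ be the mark of $\Gamma_1$, and put $\sigma^2=\sum_i\Gamma_i^{-2}<\infty$.

Conditionally on the $\tau_{jk}$, the $m$ coordinate pairs of $(g_j,Ap/\sigma)$ are i.i.d. centered Gaussian pairs, with unit variances and correlation
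$$r_j=\frac{p_j}{\sigma\tau_{j1}} .$$
We have $\sum_jr_j^2\le1$, and the largest $r_j$ is $r_{j^*}=1/(\sigma\Gamma_1)$. Hence $r_j\le2^{-1/2}<0.75$ for $j\ne j^*$.

Apply Bernstein's inequality to the three empirical second moments of these pairs. With conditional probability at least $1-6e^{-cm}$, the cosine of the angle between $g_j$ and $Ap$ is within $0.05$ of $r_j$. Choose the least $m$ with $6ne^{-cm}\le\delta$. Then, with probability at least $1-\delta$, no index other than $j^*$ passes.

The conditional probability that $j^*$ passes is a function of $r_{j^*}$, and hence of $(\Gamma_i)$ alone. This event is therefore independent of $j^*$, and its probability $\kappa$ does not depend on $p$. This proves the total variation bound.

Finally, $\kappa\ge\frac12\mathbb P(r_{j^*}\ge0.9)$. This absolute constant is positive. Indeed, $\sum_{i\ge2}\Gamma_i^{-2}\le\sum_{i\ge2}(\Gamma_i-\Gamma_1)^{-2}$, and the right side is finite and independent of the exponential variable $\Gamma_1$. ∎

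**Step n°4: Conclusion.** Identify the values of $Q$ with elements of $[n]$, and put $p^u=Q\sharp\mu^u$. A *trial of accuracy $\delta'$* draws $U\sim\lambda$ and an independent pair $(A,D)$ from Lemma 2.8 with parameter $\delta'$. It returns $(U,D(Ap^U))$, or $\bot$ in case of failure.

A trial uses at most $C\log(n/\delta')$ queries. Since $\kappa$ does not depend on $p^U$, its law is within $\delta'$ of $\kappa\,Q\sharp\mu+(1-\kappa)\delta_\bot$.

Run $M=\lceil C(N+\log\frac1\delta)\rceil$ independent trials of accuracy $\delta/(2M)$. Keep the first $N$ successes, and use a default value if there are fewer. Chernoff's bound gives $\mathbb P(\mathrm{Bin}(M,\kappa)<N)\le\delta/2$. We have thus shown:

> **(S)** A scheme with at most $C(N+\log\frac1\delta)\log\frac{nN}\delta$ queries produces $(Y_1,\dots,Y_N)$ whose law, for fixed $\mu$, is within $\delta$ of $(Q\sharp\mu)^{\otimes N}$ in total variation.

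Set $\widehat V=F(z,Y_1,\dots,Y_N)$. For fixed $(z,\mu)$, a maximal coupling gives
$$\|V(z,\mu)-\widehat V\|_2\le\|V(z,\mu)-F(z,QZ_1,\dots,QZ_N)\|_2+2\sqrt\delta\|F\|_\infty .$$
Minkowski's inequality and (2.2) prove (ii). ∎

### 2.3 Proof of the upper bounds in Theorem 2.3

Put $t=J/d$. Since $\mathcal E_J\le1$, we may assume that $t$ exceeds a large absolute constant. We fix $(z,\mu)$ and omit $z$ from the notation. Set $\mathfrak m(\mu)=1+(\int|x|^2d\mu)^{1/2}$, so that $\|\mathfrak m\|_\rho\le2$.

**Step n°1: Quantization.** For $0<\eta\le1$, the ball of radius $1/\eta$ has an $\eta$-net that contains $0$ and has at most $(3/\eta^2)^d$ points. Let $Q_\eta$ send this ball to nearest points of the net, and its complement to $0$. For $f\in\mathbb B$,
$$|f(u,x)-f(u,Q_\eta x)|\le2\eta(1+|x|).\tag{2.3}$$
Consequently $|\langle f,\nu-Q_\eta\sharp\nu\rangle|$ and $|V(\nu)-V(Q_\eta\sharp\nu)|$ are at most $2\eta\,\mathfrak m(\nu)$ for every $\nu\in\mathcal P_2(E)$.

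**Step n°2: The case $\alpha\le1/2$.** Fix $\nu\in\mathcal P(E)$. Let $Y_1,\dots,Y_N$ be i.i.d. with law $\nu$, and let $\nu_N$ be their empirical measure. Define
$$\xi_k=\frac1N\sum_{i\le k}\delta_{Y_i}+\Big(1-\frac kN\Big)\nu,\qquad G(\xi,y)=\langle V'(\xi),\delta_y-\nu\rangle .$$
Since $\|\xi_k-\xi_{k-1}\|_1\le2/N$, condition (2.1) gives
$$V(\xi_k)-V(\nu)=\frac1N\sum_{i\le k}G(\xi_{i-1},Y_i)+\varrho_k,\qquad|\varrho_k|\le N(2/N)^{1+\alpha}\le4N^{-\alpha}.\tag{2.4}$$
The summands are martingale differences of variance at most $1$. Therefore
$$\|V(\xi_k)-V(\nu)\|_2\le N^{-1/2}+4N^{-\alpha},\qquad0\le k\le N.\tag{2.5}$$

Apply Theorem 2.1(ii) with $Q=Q_{1/N}$, $\delta=N^{-2}$ and $F(z,y_1,\dots,y_N)=V(z,\frac1N\sum_i\delta_{y_i})$. By Step 1 and (2.5),
$$\mathcal E_J(V,\rho)\le C(N^{-1/2}+N^{-\alpha})\qquad\text{whenever }N\ge2,\quad J\ge CdN\log N .$$
The choice $N=\lfloor ct/\log t\rfloor$ proves the upper bound for $\alpha\le1/2$. The remaining steps remove the logarithm when $\alpha>1/2$.

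**Step n°3: Linear functionals.**

**Lemma 2.9.** *For each integer $M\ge1$, a scheme with at most $CdM$ queries produces a finitely supported signed measure $\widehat\mu$ on $E$ such that*
$$\|\langle f,\widehat\mu-\mu\rangle\|_2\le C\,\mathfrak m(\mu)M^{-1/2}\qquad\text{for every }f\in\mathbb B .$$

*Proof.* First let $Q:\mathbb R^d\to[n]$ be Borel with $n\ge2$. Put $\nu=Q\sharp\mu$ and $p^u=Q\sharp\mu^u$, and let $K\ge1$. We construct $\widehat\nu$ from at most $CK\log n$ queries so that, for all bounded Borel $g$ on $I\times[n]$,
$$\|\langle g,\widehat\nu-\nu\rangle\|_2\le CK^{-1/2}\big(\|g\|_{L^2(\nu)}+\|g\|_\infty/n\big).\tag{2.6}$$

Run $K$ independent trials of accuracy $n^{-2}$. Let $\widehat\nu_1$ put mass $1/(\kappa K)$ on each successful output. Then
$$\mathrm{Var}\langle g,\widehat\nu_1\rangle\le\frac{\kappa\|g\|_{L^2(\nu)}^2+n^{-2}\|g\|_\infty^2}{\kappa^2K}.$$
The mean of $\widehat\nu_1$ is $\lambda(du)T(p^u)$, where $T(p)_j=\kappa^{-1}\mathbb P(D(Ap)=j)$. The map $T$ is deterministic and Borel, and $\|T(p)-p\|_1\le Cn^{-2}$.

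If $K<n$, this bias is small enough for (2.6), and we take $\widehat\nu=\widehat\nu_1$. Otherwise, draw $K'=\lfloor K/n\rfloor$ further independent labels $U_i'$. Read the whole vector $p^{U_i'}$ at each of them, which costs at most $K$ queries in total. Set
$$\widehat\nu=\widehat\nu_1+\frac1{K'}\sum_{i\le K'}\delta_{U_i'}\otimes\big(p^{U_i'}-T(p^{U_i'})\big).$$
This estimator is unbiased. Since $K'\ge K/(2n)$, the added term, tested against $g$, has standard deviation at most $Cn^{-3/2}K^{-1/2}\|g\|_\infty$. This proves (2.6).

Now let $L=\lceil\log_2(2M)\rceil$ and $P_l=Q_{2^{-l}}$. Put $f_1=f\circ P_1$ and $f_l=f\circ P_l-f\circ P_{l-1}$ for $2\le l\le L$. By (2.3),
$$|f_l(u,x)|\le\min\{2,\ 6\cdot2^{-l}(1+|x|)\}.$$
The function $f_l$ depends on $x$ only through the pair $(P_{l-1}x,P_lx)$, which takes at most $n_l=2^{8ld}$ values. Apply (2.6) to this pair with $n=n_l$ and $K=\lceil M2^{-l}\rceil$. This estimates $\langle f_l,\mu\rangle$ with error at most $C\mathfrak m(\mu)M^{-1/2}2^{-l/2}$.

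The sum of these estimates has the form $\langle f,\widehat\mu\rangle$, where $\widehat\mu$ does not depend on $f$. The errors are summable, and $|\langle f-f\circ P_L,\mu\rangle|\le\mathfrak m(\mu)/M$. The number of queries is at most
$$C\sum_{l\le L}(M2^{-l}+1)\,ld\le CdM.\qquad∎$$

**Step n°4: A first order correction.** Assume $\alpha>1/2$, and use the notation of Step 2. For $0<s\le1$, condition (2.1) gives
$$\Big|G(\xi,y)-\frac{V((1-s)\xi+s\delta_y)-V((1-s)\xi+s\nu)}s\Big|\le4s^\alpha .$$
Each of the two functions of $\xi$ in the numerator satisfies (2.1), and hence (2.5). Taking $s=N^{-1/3}$, we obtain for all $y$ and $k$
$$\|G(\xi_k,y)-G(\nu,y)\|_2\le8s^\alpha+10N^{-1/2}/s\le18N^{-1/6}.\tag{2.7}$$

Let $\widetilde\nu_N$ be an independent copy of $\nu_N$. By (2.4),
$$V(\nu_N)+\langle V'(\widetilde\nu_N),\nu-\nu_N\rangle-V(\nu)=\frac1N\sum_{i\le N}\big[G(\xi_{i-1},Y_i)-G(\widetilde\nu_N,Y_i)\big]+\varrho_N .$$
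Given $\widetilde\nu_N$, the summands are martingale differences. Since $Y_i$ is independent of $(\xi_{i-1},\widetilde\nu_N)$, (2.7) bounds the $L^2$ norm of each by $36N^{-1/6}$. Hence
$$\|V(\nu_N)+\langle V'(\widetilde\nu_N),\nu-\nu_N\rangle-V(\nu)\|_2\le36N^{-2/3}+4N^{-\alpha}.\tag{2.8}$$

**Step n°5: The case $\alpha>1/2$.** Take $N=\lfloor ct/\log t\rfloor$, $M=\lfloor ct\rfloor$ and $\nu=Q_{1/N}\sharp\mu$. Use (S), with $2N$ particles and $\delta=N^{-2}$, to produce $\nu_N$ and $\widetilde\nu_N$. Produce $\widehat\mu$ by Lemma 2.9, with an independent seed. For small $c$, this uses at most $J$ queries.

Let $\widehat V$ be the projection onto $[-1,1]$ of
$$V(\nu_N)+\langle V'(\widetilde\nu_N),\widehat\mu-\nu_N\rangle .$$
Replacing the particles by exact samples costs at most $2/N$ in $L^2$. Conditionally on the particles, Lemma 2.9 applies to $f=V'(\widetilde\nu_N)\in\mathbb B$. Together with Step 1 and (2.8), this gives
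$$\|\widehat V-V(\mu)\|_2\le C\mathfrak m(\mu)\big(M^{-1/2}+N^{-\min(\alpha,2/3)}\big)\le C_\alpha\,\mathfrak m(\mu)\,t^{-1/2}.$$
Now apply (2.2). ∎

## 3 Optimality of the rates

### 3.1 Proof of the lower bounds in Theorem 2.3

A real feature has infinite precision, so counting measures is not enough. We construct a training measure under which each feature reveals only a bounded amount of information about the dominant component of $\mu$.

**Step n°1: The training measure.** Fix $N\ge1$ and $0<\eta\le1/8$. By a volume argument, the unit ball contains $n\ge(2\eta)^{-d}\ge4$ points $x_1,\dots,x_n$ at mutual distances at least $2\eta$.

A Hamming ball of radius $N/4$ in $[n]^N$ has at most $2^Nn^{N/4}\le n^{3N/4}$ points. Hence there is a code $\mathcal C\subset[n]^N$ whose words differ pairwise in at least $N/4$ places, with
$$\log|\mathcal C|\ge\tfrac14Nd\log\tfrac1{2\eta}.\tag{3.1}$$

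Partition $I$ into intervals $I_1,\dots,I_N$ of length $1/N$. For $\beta\in\mathcal C$, put $\nu_\beta=\sum_i\lambda|_{I_i}\otimes\delta_{x_{\beta_i}}$. Let $\theta=1/256$, and let $\beta^0,\beta^1,\dots$ be i.i.d. and uniform on $\mathcal C$. Define $\rho\in\mathcal R$ as the law of
$$\mu=\theta\,\lambda\otimes\delta_0+(1-\theta)^2\sum_{k\ge0}\theta^k\nu_{\beta^k}.$$
Observe that
$$\mu=(1-2\theta)\nu_{\beta^0}+2\theta\xi\qquad\text{for some }\xi\in\mathcal M_\lambda.\tag{3.2}$$

**Lemma 3.1.** *Let $V=V(u,\mu)$ not depend on $x$, and let $a>0$. Suppose that functions $s_\beta\in L^2(\lambda)$, $\beta\in\mathcal C$, are at mutual distances at least $4a$, and that $\|V(\cdot,\mu)-s_{\beta^0}\|_{L^2(\lambda)}\le a$ almost surely. If $\log|\mathcal C|\ge13J$, then*
$$\|V(Z,\mu)-\Psi(Z,\Phi_J(\mu))\|_\rho^2\ge\theta a^2/2$$
*for all continuous features and all Borel $\Psi$.*

*Proof.* Up to a constant vector, $\Phi_J(\mu)$ equals $Y=\sum_k\theta^kv_{\beta^k}$, for some vectors $v_\beta\in\mathbb R^J$. Thus $Y$ is bounded, and $Y=v_{\beta^0}+\theta Y'$, where $Y'$ is a copy of $Y$ independent of $\beta^0$.

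Let $g$ be an independent standard Gaussian vector in $\mathbb R^J$. Let $h_k$ be the differential entropy of $Y+\theta^kg$, for $k\ge0$. The $h_k$ are finite and bounded above. Writing $\mathrm I$ for mutual information, scaling gives
$$\mathrm I(\beta^0;Y+\theta^kg)=h_k-h_{k-1}+J\log(1/\theta),\qquad k\ge1 .$$
Since $(h_k)$ is bounded above, $\liminf_k(h_k-h_{k-1})\le0$. Mutual information is lower semicontinuous under convergence in law. Hence
$$\mathrm I(\beta^0;Y)\le J\log(1/\theta)=8J\log2 .$$
By Fano's inequality [4], every estimator of $\beta^0$ from $Y$ is wrong with probability at least
$$1-\frac{(8J+1)\log2}{\log|\mathcal C|}\ge\frac12 .$$

Estimate $\beta^0$ by choosing an $s_\beta$ nearest to $\Psi(\cdot,0,\Phi_J(\mu))$. This estimator is correct whenever $\|V(\cdot,\mu)-\Psi(\cdot,0,\Phi_J(\mu))\|_{L^2(\lambda)}<a$. So this norm is at least $a$ with probability at least $1/2$. The claim follows because $\mu\ge\theta\,\lambda\otimes\delta_0$. ∎

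Define
$$\psi_{ij}(v,y)=1_{I_i}(v)\big(1-|y-x_j|/\eta\big)_+ .$$
At each point, at most one $\psi_{ij}$ is nonzero. Their discontinuities lie over finitely many labels, so $\langle\psi_{ij},\cdot\rangle$ is continuous on $\mathcal M_\lambda$. The two targets below are therefore continuous on $E\times\mathcal M_\lambda$.

The symbols $e_{ij}$ and $e_\beta$ denote families of functions $\cos(2\pi ku)$ with distinct integers $k\ge1$. Each family is orthogonal in $L^2(\lambda)$, with squared norms $1/2$. As before, $t=J/d$.

**Step n°2: The bound $t^{-1/2}$.** Take $\eta=1/8$ and
$$V(u,\mu)=\eta\sum_{i,j}e_{ij}(u)\langle\psi_{ij},\mu\rangle .$$
This map is linear in $\mu$ with derivative in $\mathbb B$, so it belongs to every $\mathcal V_\alpha$. The functions $s_\beta=V(\cdot,\nu_\beta)$ are at mutual distances at least $\eta/(2\sqrt N)$.

For $\xi\in\mathcal M_\lambda$ we have $\sum_j\langle\psi_{ij},\xi\rangle\le1/N$, and so $\|V(\cdot,\xi)\|_{L^2(\lambda)}\le\eta/\sqrt N$. By (3.2),
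$$\|V(\cdot,\mu)-s_{\beta^0}\|_{L^2(\lambda)}\le4\theta\eta/\sqrt N .$$
By (3.1), Lemma 3.1 applies with $a=\eta/(8\sqrt N)$ and $N=\lceil Ct\rceil$. It gives the lower bound $ct^{-1/2}$.

**Step n°3: The bound $(t^{-1}\log t)^\alpha$.** Take $\eta=N^{-\alpha}/8$. For $\mu\in\mathcal P(E)$, put
$$w_i(\mu)=\mu(I_i\times\mathbb R^d)-\tfrac1N,\qquad P(\mu)=N^\alpha\sum_i|w_i(\mu)|^{1+\alpha},$$
$$\psi_\beta=\sum_i\psi_{i\beta_i},\qquad H_\beta(\mu)=P(\mu)+\langle1-\psi_\beta,\mu\rangle .$$
The penalty $P$ vanishes on $\mathcal M_\lambda$.

The sets $\{H_\beta\le1/64\}$ are pairwise disjoint. Indeed, on any one of them, Hölder's inequality gives $\sum_i|w_i|\le P^{1/(1+\alpha)}\le1/8$. For $\beta'\ne\beta$, it follows that
$$H_\beta+H_{\beta'}\ge\sum_{i:\,\beta_i\ne\beta_i'}\mu(I_i\times\mathbb R^d)\ge\tfrac14-\tfrac18>\tfrac2{64}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/128]$ and to $0$ on $[1/64,\infty)$. The flat derivative of $W_\beta=\chi(H_\beta)$ is $\chi'(H_\beta)H_\beta'$, where
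$$H_\beta'(\mu)(v,y)=(1+\alpha)N^\alpha\operatorname{sgn}(w_i)|w_i|^\alpha+1-\psi_\beta(v,y),\qquad v\in I_i .$$
Put $\Lambda=N^{\alpha/(1+\alpha)}$, so that $\Lambda^{1+\alpha}=N^\alpha$. On $\{H_\beta\le1/64\}$ we have $|w_i|\le1/\Lambda$. Hence $\|H'_\beta\|_\infty\le5\Lambda$ within $\|\cdot\|_1$-distance $1/\Lambda$ of this set. It follows that $W_\beta'$ is everywhere bounded by $C\Lambda$ and is $CN^\alpha$-Lipschitz in $y$.

We claim that, with $\Delta=\|\mu-\nu\|_1$,
$$\|W_\beta'(\mu)-W_\beta'(\nu)\|_\infty\le CN^\alpha\Delta^\alpha .$$
If $\Delta\ge1/\Lambda$, this follows from the bound $C\Lambda$. If neither measure lies in $\{H_\beta\le1/64\}$, both derivatives vanish. In the remaining case, $\|H_\beta'\|_\infty\le5\Lambda$ on the segment from $\mu$ to $\nu$. The difference is then at most $C\Lambda^2\Delta+CN^\alpha\Delta^\alpha$, and $\Lambda^2\Delta\le N^\alpha\Delta^\alpha$ because $\Lambda\Delta\le1$. This proves the claim.

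At most two words $\beta$ contribute at any given pair of measures. Hence, for a small absolute constant $b>0$,
$$V(u,\mu)=bN^{-\alpha}\sum_{\beta\in\mathcal C}e_\beta(u)W_\beta(\mu)$$
belongs to $\mathcal V_\alpha$. By (3.2), $H_{\beta^0}(\mu)\le2\theta=1/128$ almost surely. Thus $V(\cdot,\mu)=bN^{-\alpha}e_{\beta^0}$.

Choose $N=\lceil104\,t/(\alpha\log t)\rceil$, so that $N\ge\sqrt t$. Then (3.1) gives
$$\log|\mathcal C|\ge\tfrac\alpha8Nd\log t\ge13J .$$
Lemma 3.1, with $s_\beta=bN^{-\alpha}e_\beta$ and $a=bN^{-\alpha}/4$, yields the lower bound $c_\alpha(t^{-1}\log t)^\alpha$. This completes the proof of Theorem 2.3. ∎

**Remark 3.2.** Take $\eta=1/8$, omit $P$, and set $V=b\sum_\beta e_\beta W_\beta$. The sets $\{H_\beta\le1/64\}$ are still disjoint within $\mathcal M_\lambda$. For small $b$, condition (2.1) therefore holds with $\alpha=1$ for all $\mu,\nu\in\mathcal M_\lambda$. Yet Lemma 3.1 gives $\mathcal E_J(V,\rho)\ge c$ as soon as $N\ge CJ$. So no rate holds over the class in which (2.1) is imposed only on $\mathcal M_\lambda$.

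### 3.2 Proof of Proposition 2.4

Let $n=64J$, and let $r_1,\dots,r_n$ be the Rademacher functions on $I$. We use their known rigidity in $L^1$ (see [15]): for every subspace $\mathcal G\subset L^1(\lambda)$ of dimension at most $J$, some $r_j$ is at distance at least $1/8$ from $\mathcal G$.

For completeness, suppose that $\|r_j-g_j\|_{L^1}\le1/8$ with $g_j\in\mathcal G$ for all $j$. The vectors $(g_j(v))_j$ lie in a subspace of $\mathbb R^n$ of dimension at most $J$. By Sauer's lemma [5], they have at most $(en/J)^J$ sign patterns, counting $0$ as positive. By Markov's inequality, with probability at least $1/2$, the uniform sign vector $(r_j(v))_j$ is within Hamming distance $n/4$ of one of these patterns. Hoeffding's inequality bounds this probability by $(64e)^Je^{-8J}<1/2$, a contradiction.

Set $\eta=n^{-1/d}/2$, and take $2\eta$-separated points $x_1,\dots,x_n$ in the unit ball. Let $\bar y$ be the first coordinate of $y$ clipped to $[-1,1]$, and let $\mathbf e$ be the first basis vector. Define
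$$V(u,x,\mu)=\sum_j(\eta-|x-x_j|)_+\int r_j(v)\,\bar y\,\mu(dv,dy).$$
This map has the stated regularity.

Given the features, let $\mathcal G$ be spanned by the functions $\varphi_k(\cdot,\mathbf e)-\varphi_k(\cdot,-\mathbf e)$. By rigidity and the Hahn–Banach theorem, there are an index $j$ and a Borel $h:I\to[-1,1]$ that annihilates $\mathcal G$ and satisfies $\int r_jh\,d\lambda\ge1/8$. Consider
$$\mu_\pm=\tfrac12\lambda\otimes\delta_{x_j}+\tfrac14\lambda(dv)\big[(1\pm h(v))\delta_{\mathbf e}+(1\mp h(v))\delta_{-\mathbf e}\big].$$
These two measures have the same features, whereas $V(u,x_j,\mu_\pm)=\pm\frac\eta2\int r_jh\,d\lambda$. Both dominate $\frac12\lambda\otimes\delta_{x_j}$. Hence the error at one of them is at least $\eta/(16\sqrt2)\ge n^{-1/d}/46$. ∎

## 4 Networks of polynomial size

We prove Theorem 2.5. The matrix of Lemma 2.8 is too large to store, so we use a less efficient sampler that has a short description.

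**Step n°1: A sampler from pairwise independence.** Identify the range of $R_k$ with $\{0,1\}^b$ through binary digits, where $b=(d+1)(2k+1)$. Put $n=2^b$ and $p=R_k\sharp\mu$. Set
$$s=\frac{\delta^2}{112N},\qquad H=2B,\qquad\tau=H^2/s^2,$$
where the positive integer $B\le C(b+\log\frac1s)$ is chosen so that $2^B\ge n\tau/s$.

A uniformly random affine map $\mathbb F_2^b\to\mathbb F_2^B$ gives pairwise independent variables $h_j$, $j\in\{0,1\}^b$, each uniform on $[2^B]$. The weights $w_j=\lfloor2^B/h_j\rfloor$ satisfy
$$\mathbb Ew_j\le H,\qquad\frac1{a+1}-2^{-B}\le\mathbb P(w_j>a)\le\frac1a\quad(a>0).$$
Put $y_j=p_jw_j$. A trial reads the $b+1$ cylindrical features
$$\Sigma=\sum_jy_j,\qquad\Sigma_l=\sum_jy_j\,j_l\quad(1\le l\le b).$$
It accepts if $\Sigma>\tau$, and then outputs the word $(1_{\{2\Sigma_l>\Sigma\}})_l$.

If $y_j>\tau\ge\sum_{i\ne j}y_i$, the trial accepts and outputs $j$. Given $h_j$, the second inequality fails with probability at most $H/\tau\le s$, by pairwise independence and Markov's inequality. Hence
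$$\tau\,\mathbb P(\text{accept and output }j)\ge(1-s)\Big(\frac{\tau p_j}{\tau+1}-\tau2^{-B}\Big)\ge(1-2s)p_j-\frac sn .$$

Conversely, if $\Sigma>\tau$ and $\max_jy_j\le(1-s)\tau$, then $\sum_{i\ne j}y_iy_j=\sum_jy_j(\Sigma-y_j)\ge s\tau^2$. This double sum has mean at most $H^2$. Hence
$$\tau\,\mathbb P(\text{accept})\le\frac1{1-s}+\frac{H^2}{s\tau}\le1+3s .$$

These two bounds show that a trial accepts with probability at least $1/(2\tau)$. Given acceptance, it outputs $j$ with probability at least $(1-5s)p_j-s/n$, so its conditional law is within $6s$ of $p$.

For each of the $N$ particles, run $\lceil2\tau/s\rceil$ independent trials. Keep the first accepted output, or a default value if there is none, which happens with probability at most $e^{-1/s}\le s$. The resulting $N$-tuple is within $7Ns$ of $p^{\otimes N}$ in total variation.

Feeding this tuple to $F$ adds at most $2\sqrt{7Ns}=\delta/2$ to the root mean square error. By Fubini's theorem, we can fix the affine maps so that the same error bound holds in $\|\cdot\|_\rho$.

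**Step n°2: Realization by ReLU networks.** Consider circuits whose gates apply $1_{\{\cdot>0\}}$ to an affine function of the inputs and of earlier gates. The digits of $R_kz$ are obtained by $b$ successive comparisons. Affine maps over $\mathbb F_2$ and integer division have Boolean circuits of size polynomial in $b$ and $B$. Hence each feature is an affine combination of the gates of a circuit of polynomial size. The same holds for the decoder, which only makes comparisons and selections. The total size is at most $(Ndk/\delta)^C$.

Replace each gate by $a\mapsto(La)_+-(La-1)_+$. By induction over the gates, at each fixed input the new network agrees with the circuit for all large $L$. All gate values stay in $[0,1]$.

First make this replacement in the decoder, and compose with $F$ to obtain a bounded continuous network $\Psi$. By bounded convergence, the error increases by at most $\delta/4$ for large $L$. Then fix $\Psi$ and make the replacement in the features. They converge boundedly and pointwise, so their integrals converge for every $\mu$. Bounded convergence again limits the increase to $\delta/4$. The total size is at most $CS+(Ndk/\delta)^C$. ∎

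## 5 Application to controlled non exchangeable mean field systems

Once a feedback control has been substituted into the dynamics, a system with kernel interactions takes the form
$$dX_s=b(U,X_s,m_s(U,X_s))\,ds+\sigma(U,X_s,m_s(U,X_s))\,dW_s,\qquad(U,X_0)\sim\mu,$$
where $m_s(z)=\langle\mathsf K(z,\cdot),\mathbb P_{(U,X_s)}\rangle$ for a vector-valued kernel $\mathsf K$. Let $X^z$ be the state of an agent started from $z=(u,x)$ in the field $m$. Its cost is
$$V(z,\mu)=\mathbb E\Big[\int_0^Tf(u,X^z_s,m_s(u,X^z_s))\,ds+g(u,X_T^z,m_T(u,X_T^z))\Big].$$

**Assumption 5.1.** The maps $b,\sigma,f,g,\mathsf K$ are Borel. They are $L$-Lipschitz in all variables other than the labels, uniformly in the labels, for the Euclidean and Frobenius norms. The maps $f,g,\mathsf K$ are bounded by $L$, and $b(\cdot,0,0)$ and $\sigma(\cdot,0,0)$ are bounded.

No differentiability, ellipticity or continuity in the labels is assumed.

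**Corollary 5.2.** *Under Assumption 5.1, if $\iint|x|^4\,d\mu\,\rho(d\mu)\le1$ and $J\ge2d$, then*
$$\mathcal E_J(V,\rho)\le C_{L,T}\Big(\frac dJ\log\frac Jd\Big)^{1/2}.$$

*Proof.* Consider the $N$-particle system started from $z_1,\dots,z_N$, in which $m_s$ is replaced by
$$m_s^N=\frac1N\sum_{i=1}^N\mathsf K\big(\cdot,(u_i,X_s^{i,N})\big).$$
Add an agent $0$, started from $z$, who moves in this field without affecting it. Let $F(z,z_1,\dots,z_N)$ be the expected cost of agent $0$. Then $|F|\le L(T+1)$.

We use the standard synchronous coupling. Fix $(z,\mu)$ and start the particles from $QZ_i$. Let $X^1,\dots,X^N$ be the independent copies of $X$ started from $Z_i$ and driven by the same Brownian motions, and let $X^0=X^z$. Put
$$\Delta_s=\max_{0\le i\le N}\mathbb E|X_s^{i,N}-X_s^i|^2 .$$
Since $\mathsf K$ is bounded and Lipschitz and the copies are independent,
$$\mathbb E|m_s^N(U_i,X_s^{i,N})-m_s(U_i,X_s^i)|^2\le C_L(\Delta_s+1/N),$$
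where $U_i$ is the label of agent $i$. Itô's formula and Grönwall's lemma give $\Delta_s\le C_{L,T}(\Delta_0+1/N)$. By Jensen's inequality,
$$\|V(z,\mu)-F(z,QZ_1,\dots,QZ_N)\|_2^2\le C_{L,T}\Big(\int|x-Qx|^2d\mu+\frac1N\Big).$$

With $Q$ the identity, this estimate shows that $V$ is a pointwise limit of Borel maps, and hence is Borel. With $Q=Q_{1/N}$, the moment assumption bounds the $\rho$-mean of the integral by $2N^{-2}$.

For large $t=J/d$, apply Theorem 2.1(ii) with $\delta=1/N$ and $N=\lfloor ct/\log t\rfloor$. For bounded $t$, use $|V|\le L(T+1)$. ∎
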